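# The Exact Error Floor of Client Selection under Test Label Shift in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with a known test label distribution, the server can choose clients whose combined labels resemble the test labels. The recent analysis of FedMLS bounds the resulting non-convex stationarity error, but it requires every cohort to be close to the target, and it leaves a label-shift error even when the target is matched on average. We determine the smallest worst-case error floor that client selection can achieve. It is an explicit function of the χ²-distance from the test label distribution to the set of attainable mixtures. Independent sampling from the χ²-projection attains it, and no adaptive policy improves on it. When the target is not attainable, the sampling fluctuations are orthogonal to the remaining bias. The floor is then approached at rate $O(1/T)$ with exact gradients, without variance reduction. With noisy gradients, we identify the exact constant of the $T^{-1/2}$ term for constant learning rates. We also sharpen the guarantee of FedMLS itself, show that its floor can be arbitrarily far from optimal, and give a condition under which selection with loss reweighting has the optimal floor among all algorithms.

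## 1 Introduction

Federated learning (McMahan et al., 2017) trains one model on data that stay with $N$ clients. Only $M$ clients take part in a round, so the selection rule determines which labels the model sees. When the label distribution $\pi$ at deployment is known, selection can steer training toward it.

Anonymous (2027) develops this idea into FedMLS, which minimizes the Kullback–Leibler (KL) divergence from $\pi$ to the time-averaged labels of the selected clients. The main result of that paper, its Theorem 3, bounds $\min_{t<T}\mathbb E\|\nabla f_{test}(w(t))\|^2$ by $O(T^{-1/2})$ plus the floor

$$
\frac4H\left[\varphi^2+\frac{\gamma^2}{\pi_{\min}^2}\left(D^{opt}+\frac NV+\epsilon+L_D\sqrt{M\Big(1-\frac MN\Big)}\right)\right],
\qquad H=\frac12-\frac{\beta^2R_{\max}}{\pi_{\min}^2}>0. \tag{1}
$$

Here $\beta,\gamma,\varphi$ are gradient dissimilarity constants, $D^{opt}$ is the optimal KL divergence, and $V$ is a parameter of FedMLS. The number $R_{\max}$ bounds the squared Euclidean distance from $\pi$ to the label distribution of *every* cohort. The Lipschitz constant $L_D$ is finite only if every cohort holds every class.

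We replace (1) by the exact answer. Let $\chi_*^2$ be the least χ²-divergence of an attainable label mixture from $\pi$, and put $b=\beta^2-1$. The optimal floor is $F(\chi_*)^2$, where

$$
F(\chi)=\frac{\varphi+\chi\sqrt{b\varphi^2+(1-b\chi^2)\gamma^2}}{1-b\chi^2}\quad\text{if } b\chi^2<1,
\qquad F(\chi)=\infty\quad\text{otherwise}. \tag{2}
$$

Our contributions are the following.

1. **The exact floor.** A sampling rule, FedChi, attains $F(\chi_*)^2$ with ordinary model averaging and any number of local steps. No policy does better in the worst case, even one that knows all loss functions (Theorems 1 and 2).
2. **The exact next term.** When $\chi_*>0$, the variance of cohort sampling drops out of the $T^{-1/2}$ term. With one local step, or with a separate local learning rate, the term that remains is optimal including its constant (Theorems 1 and 3).
3. **Consequences for FedMLS and reweighting.** For FedMLS unchanged, we remove the $L_D$ term, the factor $4$ and one factor $1/\pi_{\min}$ from (1). We show that FedMLS can still miss the optimal floor by any factor (Theorem 4). Under a covering condition, FedChi with reweighting has the optimal floor among all algorithms (Theorem 5).

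## 2 Related Work

Two lines of work are relevant: target-aware FL, and optimization with biased or partially sampled gradients.

Target labels have been used for loss reweighting in FedIR (Hsu et al., 2020) and for selection (Jeong and Lee, 2024; Anonymous, 2027). FedPALS (Listo Zec et al., 2024) chooses aggregation weights by a regularized Euclidean projection of the target onto the convex hull of client distributions, and proves unbiasedness when the hull contains the target. We take the projection idea from that work and the system model from Anonymous (2027). A χ² term already appears in the objective-inconsistency bound of Wang et al. (2020).

The closest optimization result is that of Ajalloeian and Stich (2020). For a squared bias of at most $m\|\nabla f\|^2+\zeta^2$, they obtain the floor $\zeta^2/(1-m)$ and show that it is tight for a fixed oracle. For one fixed mixture and one local step, the upper bound (2) can be extracted from their result by Young's inequality. That route counts cohort sampling as noise, so it gives $T^{-1/2}$ even with exact gradients. It also gives no lower bound over selection policies. Floors that are tight up to constants are known for Byzantine learning (Allouah et al., 2023) and for misweighted strongly convex FL (Morishita, 2026). Drori and Shamir (2020) prove stationarity lower bounds for unbiased SGD.

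Cohort variance is usually removed by control variates (Karimireddy et al., 2020) or by balancing participation over windows of rounds (Wang and Ji, 2022). FedChi uses neither. Our analysis of FedMLS borrows the window viewpoint and the drift argument of Neely (2010).

## 3 Federated Learning System

There are $K$ classes. The test label distribution $\pi$ has smallest entry $\pi_{\min}>0$, and the test loss is $f=\sum_k\pi_kf_{test,k}$.

Client $n$ has label distribution $p_n$. Weights $\lambda_{n,k}\ge0$ turn it into an effective distribution $q_n=(\lambda_{n,k}p_{n,k})_k$, and the local loss is $f_n=\sum_kq_{n,k}f_{n,k}$. We treat two regimes together. Under *fixed reweighting*, each $q_n$ is prescribed. Under *free reweighting*, the server may request any distribution $q_n$ supported on the classes that client $n$ holds.

In round $t$, a cohort $S(t)$ of $M$ distinct clients starts from $w_n(t,0)=w(t)$, and

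$$
w_n(t,i+1)=w_n(t,i)-\frac{\alpha}{I}g_n(w_n(t,i)),\qquad
w(t+1)=w(t)-\frac{\eta}{MI}\sum_{n\in S(t)}\sum_{i=0}^{I-1}g_n(w_n(t,i)).
$$

Here $g_n$ is a stochastic gradient of $f_n$. The choice $\alpha=\eta$ is ordinary model averaging, as in Anonymous (2027). When $I=1$, the local rate $\alpha$ plays no role.

A *policy* chooses the cohort and the permitted reweightings in each round. It may be randomized, may use the entire past, and may know the loss functions. We measure performance by

$$
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w(t))\|^2\ \ge\ \min_{t<T}\mathbb E\|\nabla f(w(t))\|^2 .
$$

## 4 FedChi Client Selection Strategy

### 4.1 Label distribution shift

Equip $\mathbb R^K$ with the inner product $\langle u,v\rangle_\pi=\sum_ku_kv_k/\pi_k$ and its norm $|\cdot|_\pi$. Set $\chi(q)=|q-\pi|_\pi$, so that $\chi(q)^2$ is the χ²-divergence of $q$ from $\pi$. Let $B$ be the largest value of $|q_n|_\pi^2$ over all clients and permitted reweightings.

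A *design* consists of permitted distributions $q_n$ and inclusion probabilities $a\in[0,1]^N$ with $\sum_na_n=M$. Its mean is $\bar q=\frac1M\sum_na_nq_n$. The means form a polytope $\mathcal Q$, which contains the distribution $q_S=\frac1M\sum_{n\in S}q_n$ of every cohort. Define

$$
q^*=\arg\min_{q\in\mathcal Q}\chi(q),\qquad \chi_*=\chi(q^*).
$$

This is a convex quadratic program in the variables $a_nq_{n,k}$. Its optimality condition is

$$
\langle q-q^*,\,q^*-\pi\rangle_\pi\ge0\qquad\text{for all }q\in\mathcal Q. \tag{3}
$$

### 4.2 Client selection algorithm

Given $a$, dependent rounding (Srinivasan, 2001) draws a set $S$ of exactly $M$ clients with $\Pr(n\in S)=a_n$ and $\Pr(n,m\in S)\le a_na_m$ for $n\ne m$.

> **Algorithm 1 (FedChi).** Compute once a design with mean $q^*$. In every round, draw an independent cohort from it by dependent rounding and perform the update of Section 3.

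The selection rule does not depend on $\beta,\gamma$ or $\varphi$. To describe its quality, call a pair of positive numbers $(\hat\chi,\tau)$ *admissible* for a random distribution $\tilde q$ with mean $\bar q$ if

$$
\langle\bar q-\pi,v\rangle_\pi^2+\tau\,\mathbb E\langle\tilde q-\bar q,v\rangle_\pi^2\le\hat\chi^2|v|_\pi^2\qquad\text{for all }v\in\mathbb R^K. \tag{4}
$$

**Proposition 1.** *Draw $S$ from a design by dependent rounding. For every $\tau>0$, the pair with $\hat\chi^2=\chi(\bar q)^2+2\tau B/M$ is admissible for $q_S$. If $\bar q=q^*$ and $\chi_*>0$, then $\big(\chi_*,\,M\chi_*^2/(2B)\big)$ is admissible.*

The second statement is the source of the fast rate. At the projection, a positive multiple of the sampling variance fits into (4) without increasing $\hat\chi$. The proof is in Appendix B.

## 5 Analytical Performance

We use the four assumptions of Anonymous (2027), keeping the test and client smoothness constants separate.

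**Assumption 1 (Smoothness).** The test loss $f$ is $L$-smooth, and every permitted local loss $f_n$ is $L_c$-smooth.

**Assumption 2 (Bounded variance).** Given everything that precedes a query, $g_n(w)$ has mean $\nabla f_n(w)$ and variance at most $\sigma^2$.

**Assumption 3 (Bounded gradient dissimilarity).** For all $w$, $\sum_k\pi_k\|\nabla f_{test,k}(w)\|^2\le\beta^2\|\nabla f(w)\|^2+\gamma^2$, where $\beta\ge1$.

**Assumption 4 (Class-wise gradient similarity).** For all $w$, $\|\nabla f_{n,k}(w)-\nabla f_{test,k}(w)\|\le\varphi$ whenever $p_{n,k}>0$.

We take $\gamma>0$, since Assumption 3 remains true when $\gamma$ is increased. An *instance* is a collection of losses, gradient oracles and a starting point, in any dimension, that satisfies these assumptions and $f(w(0))-\inf f\le\Delta$. Asymptotic notation treats the problem parameters as fixed and is uniform over instances.

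Put $s(x)=\sqrt{bx^2+\gamma^2}$. When $b\chi^2<1$, the number $F(\chi)$ in (2) is the unique solution of $x=\varphi+\chi s(x)$. Write $F_*=F(\chi_*)$ and, when this is finite,

$$
\mu=1-\chi_*s'(F_*)\ \ge\ 1-\chi_*\sqrt b>0,\qquad P=2L\Delta-F_*^2 .
$$

If $P\le0$, the starting point already satisfies $\|\nabla f(w(0))\|\le F_*$. Our main upper bound is proved in Appendix B.

**Theorem 1.** *Suppose Assumptions 1 to 4 hold.*

*(a) Sample independent cohorts by dependent rounding from any design with $b\chi(\bar q)^2<1$. For any $I$, any $\eta_0>0$ and $\alpha=\eta=\eta_0/\sqrt T$,*

$$
\mathcal E_T\le F(\chi(\bar q))^2+O(T^{-1/2}).
$$

*In particular, FedChi has floor at most $F_*^2$.*

*(b) Suppose $\chi_*>0$, $b\chi_*^2<1$ and $P>0$. Set $\rho=1+2B/(M\chi_*^2)$ and $1/(\eta L)=\rho+\sqrt{\sigma^2T/(MIP)}$. If $I=1$ or $\alpha=0$, then FedChi satisfies, for every $T\ge1$,*

$$
\boxed{\ \mathcal E_T\le F_*^2+\frac2\mu\sqrt{\frac{P\sigma^2}{MIT}}+\frac{\rho P}{\mu T}\ } \tag{5}
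$$

*For $I>1$ and small $\alpha>0$, the same bound holds with an additional $O(\alpha)$, uniformly in $T$.*

Cohort sampling enters (5) only through the last term. Its variance need not be small on a given instance. However, bias and variance draw on the same budget in Assumption 3, so large variance forces a smaller bias.

The next theorem, proved in Appendix C, shows that the floor is exact. Define $U(x)=x+\varphi+s(x)/\sqrt{\pi_{\min}}$.

**Theorem 2.** *Let $0<x\le F_*$ satisfy $x^2\le2L\Delta$ and $xU(x)\le2L_c\Delta$. There is a one-dimensional noiseless instance on which $\|\nabla f(w(t))\|=x$ for every $t$. This holds under every policy and all nonnegative learning rates, including adaptively chosen ones.*

Thus the minimax floor is $F_*^2$ once $\Delta$ exceeds an explicit threshold. If $b\chi_*^2\ge1$, no policy has a floor that is bounded independently of $\Delta$. The sharp replacement for the condition $H>0$ is therefore $b\chi_*^2<1$.

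For the next term, let $\mathcal R_T$ be the infimum of $\sup_{\text{instances}}\mathcal E_T$ over all policies and all deterministic constant rates $0\le\alpha\le\eta$. The rates may depend on $T$ and the problem parameters. Appendix D proves the following.

**Theorem 3.** *Suppose $\chi_*>0$, $b\chi_*^2<1$, $P>0$ and $L_c\ge LU(F_*)/F_*$. If $\sigma>0$, then*

$$
\mathcal R_T=F_*^2+\frac{2+o(1)}{\mu}\sqrt{\frac{(2L\Delta-F_*^2)\,\sigma^2}{MIT}} .
$$

*If $\sigma=0$ and $I=1$, then $\mathcal R_T=F_*^2+\Theta(1/T)$.*

For smaller $L_c$, such as $L_c=L$, the lower bounds apply with $L$ replaced by $L_cF_*/U(F_*)$. The exponents of $T$ therefore remain optimal whenever $2L_c\Delta>F_*U(F_*)$.

We now return to FedMLS, whose definition is recalled in Appendix E. It uses fixed reweighting and enforces selection rates $\ell_n=cMr_n$, where the data fractions $r_n$ sum to one. Its benchmark is

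$$
D^{opt}=\min\Big\{D(a):\ \ell_n\le a_n\le1,\ \textstyle\sum_na_n=M\Big\},\qquad
D(a)=\displaystyle\sum_k\pi_k\log\frac{\pi_k}{\frac1M\sum_na_nq_{n,k}} .
$$

**Theorem 4.** *(a) Suppose Assumptions 1 to 4 hold, $c<1$, $\max_n\ell_n<1$ and $D^{opt}<\infty$. For $\epsilon>0$, let*

$$
\chi_\epsilon=\max\{\chi(q):\ q\in\mathcal Q,\ \mathrm{KL}(\pi\|q)\le D^{opt}+N/V+\epsilon\}.
$$

*If $b\chi_\epsilon^2<1$, then FedMLS with $\alpha=\eta=\eta_0/\sqrt T$ satisfies*

$$
\min_{t<T}\mathbb E\|\nabla f(w(t))\|^2\le F(\chi_\epsilon)^2+O(T^{-1/2}).
$$

*If $H>0$, the condition on $\chi_\epsilon$ holds automatically, and*

$$
F_*^2\le F(\chi_\epsilon)^2\le\frac1H\Big[\varphi^2+\frac{\gamma^2}{\pi_{\min}}\Big(D^{opt}+\frac NV+\epsilon\Big)\Big]. \tag{6}
$$

*(b) Let $\beta=\gamma=1$ and $\varphi=\sigma=c=0$. For any $V>0$, $\delta\in(0,1)$ and $x>0$, there is a system with two clients and three classes in which $F_*^2\le\delta/(1-\delta)$, but FedMLS has $\|\nabla f(w(t))\|=x$ for all $t$ and every constant $\alpha=\eta\le1$.*

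Minimum selection rates can also be imposed on FedChi. One way is to add the constraints $a_n\ge\ell_n$ and use Theorem 1(a). Under the $\min_t$ criterion, they need not raise the floor at all. Choose $\vartheta\in(0,1)$ with $\vartheta\ge c$ and $\vartheta\ge\max_n\ell_n$. Run FedChi for $\lfloor(1-\vartheta)T\rfloor$ rounds, and then use a design with $a_n\ge\ell_n/\vartheta$. The expected selection rates are at least $\ell_n$.

Finally, consider free reweighting. Let $\mathcal K$ be the set of classes held by some client. Put $\pi_0=1-\pi(\mathcal K)$ and $\chi_0^2=\pi_0/(1-\pi_0)$. Appendix F proves the following.

**Theorem 5.** *Under free reweighting, $\chi_*\ge\chi_0$. Equality holds if and only if, for every $\mathcal U\subseteq\mathcal K$, at least $M\pi(\mathcal U)/(1-\pi_0)$ clients hold a class in $\mathcal U$. Moreover, every algorithm that computes a model $\hat w$ from the label distributions and client losses, with unrestricted access to them, satisfies*

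$$
\sup_{\text{instances}}\mathbb E\|\nabla f(\hat w)\|^2\ge\min\{F(\chi_0)^2,\ 2L\Delta\}.
$$

For example, if every class is held by at least $M$ clients, FedChi attains the floor $\varphi^2$. Theorem 4 of Anonymous (2027) gives $8\varphi^2$ and requires every client to hold every class.

## 6 Conclusion

Under test label shift, the χ²-projection determines the best worst-case floor of client selection. When the target is not attainable, the same projection moves the cost of cohort sampling into an $O(1/T)$ term.

The floor is exact for any number of local steps and arbitrary learning rates. The second-order constant is exact in the setting of Theorem 3. It remains open under the restriction $\alpha=\eta$ with $I>1$, and for time-varying rates. We do not address private computation of the design or empirical accuracy.

## A Preliminary Lemmas

At the current model $w$, write $g=\nabla f(w)$ and $x=\|g\|$. For parameters $\hat\chi>0$ and $\varepsilon\ge0$, define

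$$
G(x)^2=3\big(\varphi^2+B(\beta^2x^2+\gamma^2)+\sigma^2/I\big),
$$

$$
R_1=\hat\chi s,\qquad R_2=\varphi,\qquad R_3=\varepsilon G,\qquad R=R_1+R_2+R_3 .
$$

The three functions bound the errors due to label shift, class-wise mismatch and local drift.

**Lemma 1.** *Consider a block of $W$ rounds whose cohorts and reweightings are determined at its start, where $W=1$ or $\alpha=\eta$. Let $\tilde q$ be the average of $q_S$ over the block, and let $(\hat\chi,\tau)$ be admissible for $\tilde q$ given the past. Put $\varepsilon=0$ if $W=I=1$ and $\varepsilon=2W\alpha L_c$ otherwise, and suppose $\varepsilon\le1$. Then the model after the block is*

$$
w-W\eta\,(g+e_0+e_1+e_2+e_3+\xi),
$$

*where, conditionally on the past and with $\nu=\sigma^2/(WMI)$,*

$$
\begin{gathered}
\mathbb Ee_0=\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\nu,\\
\mathbb E\|e_1\|^2+\tau\mathbb E\|e_0\|^2\le R_1(x)^2,\qquad \mathbb E\|e_j\|^2\le R_j(x)^2\quad(j=2,3).
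\end{gathered} \tag{7}
$$

*Proof.* Define $Jv=\sum_kv_k(\nabla f_{test,k}(w)-g)$, so that $J\pi=0$. The average of $\nabla f_n(w)$ over the block equals $g+J(\tilde q-\pi)+e_2$, with $\|e_2\|\le\varphi$ by Assumption 4. Set $e_1=J(\bar q-\pi)$ and $e_0=J(\tilde q-\bar q)$, where $\bar q=\mathbb E\tilde q$.

The $i$-th coordinate of $Jv$ is $\langle v,v^{(i)}\rangle_\pi$, where $v^{(i)}_k=\pi_k(\nabla f_{test,k}(w)-g)_i$. Assumption 3 gives

$$
\sum_i|v^{(i)}|_\pi^2=\sum_k\pi_k\|\nabla f_{test,k}(w)-g\|^2\le s(x)^2 .
$$

Summing (4) over the vectors $v^{(i)}$ proves the joint bound on $e_1$ and $e_0$.

Let $\xi$ be the average of the $WMI$ gradient noises. They are martingale differences, which gives the claims on $\xi$. Let $e_3$ be the average of $\nabla f_n(v)-\nabla f_n(w)$ over all query points $v$. It vanishes if $W=I=1$.

In the other cases, condition on the cohorts. By Cauchy–Schwarz and Assumptions 3 and 4,

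$$
\|\nabla f_n(w)\|\le\Gamma:=\varphi+\sqrt{B(\beta^2x^2+\gamma^2)} .
$$

For each query point, $w-v$ is a nonnegative combination of earlier stochastic gradients. Each weight is at most $\alpha/I$, and the weights sum to at most $W\alpha$. The noise in this combination therefore has second moment at most $W\alpha^2\sigma^2/I$. Let $\Lambda$ be the largest value of $(\mathbb E\|v-w\|^2)^{1/2}$ over the queries. Minkowski's inequality gives

$$
\Lambda\le W\alpha\big(\Gamma+L_c\Lambda+\sigma/\sqrt I\big).
$$

Since $W\alpha L_c\le1/2$, we get $\Lambda\le2W\alpha G(x)$. Hence $\mathbb E\|e_3\|^2\le L_c^2\Lambda^2\le\varepsilon^2G(x)^2$. ∎

On $[0,\infty)$ we have $0\le R'\le\kappa:=\hat\chi\sqrt b+\varepsilon\beta\sqrt{3B}$. If $\kappa<1$, then $R$ has a unique fixed point $\hat F>0$. Define

$$
\hat\mu=1-R'(\hat F)\in[1-\kappa,1],\qquad \theta_j=R_j(\hat F)/\hat F .
$$

The numbers $\theta_1,\theta_2,\theta_3$ sum to one. For $\chi\le\hat\chi$, the contraction property gives

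$$
0\le\hat F-F(\chi)\le\frac{(\hat\chi-\chi)\,s(F(\chi))+\varepsilon\, G(F(\chi))}{1-\kappa}. \tag{8}
$$

**Lemma 2.** *Suppose every step has the form $w^+=w-\eta(u+\xi)$, where $u=g+e_0+e_1+e_2+e_3$ and (7) holds. Let $\kappa<1$, $\rho\ge1+\theta_1/\tau$ and $0<\eta L\rho<1$. Then*

$$
\mathcal E_T\le\hat F^2+\frac1{\hat\mu}\left[\frac{(2L\Delta-\hat F^2)_+}{\eta LT}+\frac{\eta L\nu}{1-\eta L\rho}\right]. \tag{9}
$$

*If $\nu=0$, the last term is absent and $\eta L\rho=1$ is allowed.*

*Proof.* If $\theta_j=0$, then $R_j\equiv0$ and $e_j=0$, and we omit that index. Each $R_j(x)^2$ is affine in $x^2$, so

$$
R_j(x)^2/\theta_j=\theta_j\hat F^2+R_j'(\hat F)(x^2-\hat F^2).
$$

We also have the identity

$$
2\langle g,e_j\rangle=\frac{\|e_j+\theta_jg\|^2}{\theta_j}-\theta_jx^2-\frac{\|e_j\|^2}{\theta_j}.
$$

Sum it over $j=1,2,3$, take conditional expectations and apply (7):

$$
2\mathbb E\langle g,u\rangle\ge\hat\mu(x^2-\hat F^2)+\mathbb E\left[\sum_{j=1}^3\frac{\|e_j+\theta_jg\|^2}{\theta_j}+\frac{\tau}{\theta_1}\|e_0\|^2\right].
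$$

Since $u=e_0+\sum_j(e_j+\theta_jg)$, Cauchy–Schwarz bounds the bracket below by $\|u\|^2/(1+\theta_1/\tau)$. Thus

$$
2\mathbb E\langle g,u\rangle\ge\hat\mu(x^2-\hat F^2)+\mathbb E\|u\|^2/\rho. \tag{10}
$$

By convexity, $\|u+\xi\|^2\le\|u\|^2/(\eta L\rho)+\|\xi\|^2/(1-\eta L\rho)$. Insert this and (10) into the smoothness inequality for $f$. The terms in $\mathbb E\|u\|^2$ cancel, leaving

$$
\mathbb Ef(w^+)\le f(w)-\frac{\eta\hat\mu}2(x^2-\hat F^2)+C_\eta,\qquad C_\eta=\frac{\eta^2L\nu}{2(1-\eta L\rho)}. \tag{11}
$$

If $\nu=0$, then $\xi=0$, and (11) holds with $C_\eta=0$ for all $\eta L\rho\le1$.

Let $y_t=\mathbb E\|\nabla f(w(t))\|^2$. If $y_t\le\hat F^2$ for all $t<T$, there is nothing to prove. Otherwise let $t_1<T$ be the last index with $y_{t_1}>\hat F^2$. Smoothness gives $\mathbb Ef(w(t_1))-\inf f\ge y_{t_1}/(2L)$. Summing (11) therefore yields

$$
\frac{\eta\hat\mu}2\sum_{t<t_1}(y_t-\hat F^2)\le\Delta-\frac{y_{t_1}}{2L}+TC_\eta .
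$$

Because $\eta\hat\mu\le1/L$, the term $t=t_1$ adds at most $(y_{t_1}-\hat F^2)/(2L)$ to the left side. All later terms are nonpositive. The full sum is thus at most $\Delta-\hat F^2/(2L)+TC_\eta$, which gives (9). ∎

## B Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\Sigma$ be the covariance matrix of the inclusion indicators. Its off-diagonal entries are nonpositive, and its rows sum to zero because $|S|=M$. Hence

$$
z^\top\Sigma z=\sum_{n<m}|\Sigma_{nm}|(z_n-z_m)^2\le2\sum_n\Sigma_{nn}z_n^2\le2\sum_na_nz_n^2 .
$$

Taking $z_n=\langle q_n,v\rangle_\pi/M$ gives $\mathbb E\langle q_S-\bar q,v\rangle_\pi^2\le(2B/M)|v|_\pi^2$. Together with Cauchy–Schwarz, this proves the first claim.

Now let $\bar q=q^*$. The random variable $\langle q_S-q^*,q^*-\pi\rangle_\pi$ has mean zero and is nonnegative by (3). It therefore vanishes almost surely. Split $v=v_\parallel+v_\perp$ along $q^*-\pi$ and its orthogonal complement. The left side of (4) is at most

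$$
\chi_*^2|v_\parallel|_\pi^2+\tau(2B/M)|v_\perp|_\pi^2,
$$

which equals $\chi_*^2|v|_\pi^2$ for the stated $\tau$. ∎

*Proof of Theorem 1.* Apply Lemmas 1 and 2 with $W=1$ and $\nu=\sigma^2/(MI)$.

(a) Write $\chi=\chi(\bar q)$ and take $\hat\chi^2=\chi^2+2\tau B/M$. Note that $\varepsilon=O(\eta)$. We choose $\tau$ as follows.

- If $\chi>0$, take $\tau=4\eta L$ and $\rho=1+1/\tau$. Then $\hat\chi-\chi=O(\eta)$, so (8) gives $\hat F=F(\chi)+O(\eta)$.
- If $\chi=\varphi=0$, make the same choice. Then $F(\chi)=0$, and (8) gives $\hat F=O(\sqrt\eta)$.
- If $\chi=0<\varphi$, take $\tau=(c_0\eta)^2$ with $c_0=4L\sqrt{2B/M}\,s(\varphi)/\varphi$, and $\rho=1+\theta_1/\tau$. Then (8) gives $\hat F=\varphi+O(\eta)$.

In each case $\hat F^2=F(\chi)^2+O(\eta)$, $\kappa\to\chi\sqrt b<1$ and $\eta L\rho\to1/4$. Inequality (9) now gives the claim.

(b) Use the second pair of Proposition 1, for which the stated $\rho$ equals $1+1/\tau$. If $I=1$ or $\alpha=0$, then $\varepsilon=0$, $\hat F=F_*$ and $\hat\mu=\mu$. For $\sigma>0$ and $z=\sqrt{\nu T/P}$, the bracket in (9) equals

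$$
\frac{P(\rho+z)}T+\frac\nu z=\frac{\rho P}T+2\sqrt{\frac{P\nu}T}.
$$

For $\sigma=0$ it equals $\rho P/T$. This proves (5).

For small $\alpha>0$, the same $\rho$ remains valid. By (8), $F_*\le\hat F\le F_*+O(\alpha)$, and so $\hat\mu=\mu+O(\alpha)$. The bracket does not increase and is bounded uniformly in $T$. The bound therefore grows by $O(\alpha)$. ∎

## C Proof of Theorem 2

Put $d_k=(q_k^*-\pi_k)/(\chi_*\pi_k)$, or $d_k=0$ if $\chi_*=0$. By the definition of $\chi_*$ and by (3),

$$
\sum_k\pi_kd_k=0,\qquad\sum_k\pi_kd_k^2\le1,\qquad\sum_kq_kd_k\ge\chi_*\quad(q\in\mathcal Q).
$$

Define the class slopes $u_k(x)=x-s(x)d_k$. Under $\pi$ they have mean $x$ and variance at most $s(x)^2$. They also satisfy $|u_k(x)-\varphi|\le U(x)$ and

$$
\sum_kq_k(u_k(x)-\varphi)\le\psi(x):=x-\varphi-\chi_*s(x)\qquad(q\in\mathcal Q). \tag{12}
$$

We have $\psi(x)\le0$ for $0\le x\le F_*$, including when $F_*=\infty$.

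Suppose that at some point, for a vector $e$ with $\|e\|\le1$,

$$
\nabla f_{test,k}=u_k(x)\,e,\qquad\nabla f_{n,k}=(u_k(x)-\varphi)\,e. \tag{13}
$$

Then $\nabla f=xe$, and Assumption 4 holds there. So does Assumption 3, since the variance of the class gradients is at most $s(x)^2\|e\|^2\le b\|\nabla f\|^2+\gamma^2$.

**Lemma 3.** *Let $x,L'>0$ and $\omega\ge0$. On $\mathbb R$, take exact gradients, $w(0)=0$, and*

$$
h'(w)=\min\{1,\max\{0,\,1+L'(w+\omega)/x\}\},\qquad f_{test,k}=u_k(x)h,\qquad f_{n,k}=(u_k(x)-\varphi)h .
$$

*Assumptions 3 and 4 hold. The loss $f$ is $L'$-smooth, every $f_{n,k}$ is $L'U(x)/x$-smooth, and $f(0)-\inf f=x\omega+x^2/(2L')$. If $\psi(x)_+\sum_{t<T}\eta_t\le\omega$, then $f'(w(t))=x$ for all $t\le T$, under every policy and all nonnegative local rates.*

*Proof.* The first claims follow from (13) and $f=xh$. Each local loss has the form $z_nh$. Suppose $w(t)\ge-\omega$, so that $h'(w(t))=1$.

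A client with $z_n\le0$ never moves left, so all its gradients equal $z_n$. A client with $z_n>0$ has all gradients at most $z_n$, since $h'\le1$. Therefore

$$
w(t+1)\ge w(t)-\frac{\eta_t}M\sum_{n\in S(t)}z_n . \tag{14}
$$

By (12), the right side is at least $w(t)-\eta_t\psi(x)$. Induction gives $w(t)\ge-\omega$ for all $t\le T$. ∎

For Theorem 2, take $\omega=0$ and $L'=\min\{L,\,L_cx/U(x)\}$. The hypotheses give $\psi(x)\le0$ and $x^2/(2L')\le\Delta$. Lemma 3 then applies for every $T$. ∎

Some class losses in this instance are unbounded below, as the assumptions permit. For a fixed horizon and bounded rates, one can taper $h'$ to zero beyond the reachable interval and add constants to make all losses nonnegative.

## D Proof of Theorem 3

The upper bounds are (5). For the lower bounds, write $F=F_*$, $\nu=\sigma^2/(MI)$ and $\omega_0=P/(4LF)$. The function $\psi$ is concave with $\psi(F)=0$ and $\psi'(F)=\mu$, so

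$$
\psi(x)\le\mu(x-F). \tag{15}
$$

Since $U(x)/x$ is nonincreasing, $LU(x)/x\le L_c$ for all $x\ge F$. Hence Lemma 3 with $L'=L$ and $\omega=\omega_0$ gives a valid instance for all $x\ge F$ sufficiently close to $F$.

Let $\sigma>0$, and fix a policy and rates for each $T$. It suffices to treat subsequences along which $\eta\sqrt T\to\eta_0\in[0,\infty]$.

**Case 1: $\eta_0=0$.** Take $x=F+C/\sqrt T$ in Lemma 3, with $C>0$ arbitrary. By (15), $\psi(x)\eta T\le\mu C\eta\sqrt T\to0$. Thus $\mathcal E_T\ge F^2+2FC/\sqrt T$ for all large $T$.

**Case 2: $\eta_0=\infty$.** Take Lemma 3 with $x=F$. Add a second coordinate $v$ with $v(0)=0$, and add $Lv^2/2$ to every class loss. Give the gradients independent uniform $\pm\sigma$ noise in this coordinate. All assumptions still hold, and $\|\nabla f(w(t))\|^2=F^2+L^2v(t)^2$. Moreover,

$$
v(t+1)=\phi\,v(t)+\zeta_t,\qquad\phi=1-\frac{\eta L}I\sum_{i=0}^{I-1}(1-\alpha L/I)^i .
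$$

Here $\zeta_t$ has conditional mean zero. The last query of each client already contributes a total variance of $\eta^2\sigma^2/(MI^2)$ to it.

If $\eta L>1/2$, then $\mathbb Ev(t)^2=\Omega(1)$ for $t\ge1$. Otherwise $1-\eta L\le\phi\le1$, and summing the geometric series gives $\mathbb Ev(t)^2=\Omega(\eta)$ for $t\ge1/(\eta L)$. Since $\eta T\to\infty$, in both situations $\sqrt T(\mathcal E_T-F^2)\to\infty$.

**Case 3: $0<\eta_0<\infty$.** We use a radial instance in the plane. Tangential noise pushes the model outward and offsets the inward pull of the best cohort.

*Construction.* Let $r_*=F/L$. Fix a small $\delta>0$ and set

$$
r_0=r_*+(1-\delta)\frac P{2LF}>(1+5\delta)r_*,\qquad c_1=\frac{\nu}{2\mu(1+3\delta)r_*}.
$$

Fix a large $c_2>c_1$ and put $x_j=F+c_j\eta$ for $j=1,2$. Let $X(r)$ equal $x_1$ for $r\le(1+3\delta)r_*$, equal $x_2$ for $r\ge(1+4\delta)r_*$, and be linear in between. Define radial losses by (13), with $x=X(\|w\|)$ and

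$$
e=\min\{1,L\|w\|/x_1\}\,\frac{w}{\|w\|}.
$$

Start at radius $r_0$. At a query point $v\ne0$, add noise of length $\sigma$ perpendicular to $v$, with a fresh uniform sign. At the origin, take $e=0$ and add no noise.

Assumptions 2 to 4 hold. A radial function whose radial derivative vanishes at zero and is $C$-Lipschitz is $C$-smooth. On $[0,x_1/L]$, the radial derivatives of $f$ and $f_{n,k}$ have slopes at most $L$ and $L_c$ in absolute value. Elsewhere their slopes are $O(\eta)$. Assumption 1 therefore holds for large $T$. The initial gap tends to $F^2/(2L)+(1-\delta)P/(2L)<\Delta$, so the instance is valid.

*One round.* Write $r_t=\|w(t)\|$ and consider the zones

$$
\mathcal Z_1=[(1+\delta)r_*,(1+2\delta)r_*],\qquad\mathcal Z_2=[(1+5\delta)r_*,\infty).
$$

Stochastic gradients are bounded and $\alpha\le\eta$. All query points and the next iterate are thus within $O(\eta)$ of $w(t)$.

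Suppose $r_t\in\mathcal Z_j$ and $T$ is large. Each selected client then has a constant radial slope along its local path. By (12) and (15), the cohort average $\bar z$ of these slopes is at most $\mu c_j\eta$. The radial direction at a query point makes an angle $O(\eta)$ with the one at $w(t)$. The averaged stochastic gradient therefore has radial and tangential components

$$
\bar z+y+O(\eta^2)\qquad\text{and}\qquad\sigma\bar\zeta+O(\eta).
$$

Here $\bar\zeta$ is the average of the $MI$ signs. The variable $y$ is the radial component of the averaged noise. It is $O(\eta)$ and has conditional mean zero.

For bounded $u_1,u_2$ and $r\ge r_*$,

$$
\sqrt{(r-\eta u_1)^2+\eta^2u_2^2}=r-\eta u_1+\frac{\eta^2u_2^2}{2r}+O(\eta^3).
$$

Consequently,

$$
r_{t+1}\ge r_t+\eta^2\Big(\frac\nu{2r_t}-\mu c_j\Big)+Y_t-O(\eta^3),\qquad
Y_t=-\eta y+\frac{\eta^2(\sigma^2\bar\zeta^2-\nu)}{2r_t}. \tag{16}
$$

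Put $Y_t=0$ outside the two zones. The $Y_t$ are martingale differences of size $O(\eta^2)=O(1/T)$. By Azuma's inequality and a union bound, all their partial sums up to time $T$ are at most $T^{-1/4}$ in absolute value, with probability $1-e^{-\Omega(\sqrt T)}$. We work on this event.

*The trajectory.* In $\mathcal Z_1$, the choice of $c_1$ and (16) give $r_{t+1}\ge r_t+Y_t$ for large $T$. Steps have size $O(\eta)$. A downward crossing of $\mathcal Z_1$ would thus require consecutive rounds in that zone with total decrease at least $\delta r_*-O(\eta)$. Their total decrease is at most $2T^{-1/4}$, so no crossing occurs. Hence $\|\nabla f(w(t))\|\ge x_1$ for all $t<T$.

Summing (16) in $\mathcal Z_2$ shows that the model stays there for at least the first

$$
T_2=(1-o(1))\frac{r_0-(1+5\delta)r_*}{\mu c_2\eta^2}
$$

rounds. We have $T_2<T$ when $c_2$ is large enough. During these rounds the gradient norm is $x_2$. Using $x^2-F^2\ge2F(x-F)$, we obtain

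$$
\mathcal E_T-F^2\ge2F\eta\big[c_1+(c_2-c_1)T_2/T\big]-e^{-\Omega(\sqrt T)} .
$$

Multiply by $\sqrt T$. Let $T\to\infty$, then $c_2\to\infty$, and then $\delta\to0$. This gives

$$
\liminf\sqrt T\,\Big(\sup_{\text{instances}}\mathcal E_T-F^2\Big)\ge\frac1\mu\Big(\eta_0L\nu+\frac P{\eta_0L}\Big)\ge\frac2\mu\sqrt{P\nu},
$$

which completes the proof for $\sigma>0$.

**The case $\sigma=0$ and $I=1$.** If $\eta<2/L$, use Lemma 3 with $x=F+L\omega_0/(2T)$. Then $\psi(x)\eta T\le\omega_0$, so $\mathcal E_T-F^2\ge FL\omega_0/T$ for large $T$.

If $\eta\ge2/L$, use the instance of Case 2 without noise and with $v(0)^2=P/(2L^2)$. Its initial gap is $\Delta$. Since $|1-\eta L|\ge1$, we get $\mathcal E_T-F^2\ge P/2$. ∎

## E Proof of Theorem 4

Identify a cohort with its indicator vector. FedMLS starts from $A(0)=Z(0)=0$. In round $t$, the vector $a(t)$ minimizes $\langle A(t),a\rangle+VD(a)$ over $[0,1]^N$, and $S(t)$ selects the $M$ largest entries of $A(t)+Z(t)$. The states are updated by

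$$
A(t+1)=(A(t)+a(t)-S(t))_+,\qquad Z(t+1)=(Z(t)+\ell-S(t))_+ .
$$

The schedule does not depend on the gradients, and we condition on any random tie-breaking.

**Lemma 4.** *Suppose $c<1$, $\max_n\ell_n<1$ and $D^{opt}<\infty$. For every $\epsilon>0$ there is a $W$, independent of tie-breaking, such that the average $\bar S$ over any $W$ consecutive rounds satisfies $D(\bar S)\le D^{opt}+N/V+\epsilon$.*

*Proof.* Let $\Psi=(\|A\|^2+\|Z\|^2)/2$. Squaring the updates gives

$$
\Psi(t+1)-\Psi(t)\le N+\langle A,a\rangle+\langle Z,\ell\rangle-\langle A+Z,S\rangle. \tag{17}
$$

We first show that $\Psi$ is bounded. Since $D(ua)=D(a)-\log u$, optimality of $a(t)$ against $ua(t)$ as $u\uparrow1$ gives $\langle A,a\rangle\le V$. Choose $\vartheta\in(0,1)$ with $\vartheta\ge c$ and $\vartheta\ge\max_n\ell_n$. The vector $\ell/\vartheta$ lies in $[0,1]^N$ and has sum at most $M$, so $\langle Z,\ell\rangle\le\vartheta\langle A+Z,S\rangle$.

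It follows that (17) is nonpositive whenever some state exceeds $Q_0=(N+V)/(1-\vartheta)$. States increase by at most one per round. By induction, $\Psi(t)\le\Psi_0:=N(Q_0+1)^2$.

Next, let $a^*$ attain $D^{opt}$. The two decisions of FedMLS give

$$
\langle A,a\rangle+VD(a)\le\langle A,a^*\rangle+VD^{opt},\qquad
\langle A+Z,S\rangle\ge\langle A,a^*\rangle+\langle Z,\ell\rangle .
$$

Substitute these into (17), sum over a window, and use convexity:

$$
D(\bar a)\le D^{opt}+N/V+\Psi_0/(VW).
$$

The numbers $\frac1M\sum_n\bar a_nq_{n,k}$ are at most $N/M$. The last display therefore bounds each of them below by a positive constant that does not depend on the window. The update of $A$ gives $\bar S_n\ge\bar a_n-\sqrt{2\Psi_0}/W$. Hence $D(\bar S)\le D(\bar a)+O(1/W)$ uniformly for large $W$, which proves the lemma. ∎

*Proof of (a).* Divide the rounds into blocks of the length $W$ given by Lemma 4. The label distribution of each block is deterministic, lies in $\mathcal Q$, and has $\chi\le\chi_\epsilon$. Thus $(\chi_\epsilon+\eta,1)$ is admissible for every block.

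Apply Lemma 1, and then Lemma 2 to the models at the starts of blocks, with step $W\eta$, horizon $\lfloor T/W\rfloor$ and $\rho=2$. The hypotheses hold for large $T$, and (8) gives $\hat F=F(\chi_\epsilon)+O(\eta)$. The convergence bound follows from (9).

Now suppose $H>0$. Every $q\in\mathcal Q$ is a convex combination of cohort distributions, so $\beta^2\chi(q)^2\le\beta^2R_{\max}/\pi_{\min}\le\frac12-H$. Squaring the fixed-point equation gives $F^2\le2\varphi^2+2\chi^2(bF^2+\gamma^2)$. Hence

$$
F(\chi(q))^2\le\big(\varphi^2+\gamma^2\chi(q)^2\big)/H .
$$

The entries of $q-\pi$ sum to zero. Together with Pinsker's inequality, this gives

$$
\pi_{\min}\chi(q)^2\le\|q-\pi\|_2^2\le\tfrac12\|q-\pi\|_1^2\le\mathrm{KL}(\pi\|q).
$$

Since $F$ is nondecreasing, (6) follows. ∎

*Proof of (b).* Take $M=1$ and

$$
q_1=(1,0,0),\qquad q_2=(0,\tfrac12,\tfrac12),\qquad\pi=(1-\delta,\ \delta-\iota,\ \iota),\qquad0<\iota<\delta .
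$$

Then $F_*^2=\chi_*^2\le\chi(q_1)^2=\delta/(1-\delta)$.

Up to an additive constant, $D(a)=-(1-\delta)\log a_1-\delta\log a_2$. The schedules of FedMLS therefore do not depend on $\iota$. Lemma 4 with $\iota=\delta/2$ gives a $W$ such that $D$ is finite on every window of length $W$. So client 2 appears in every such window, for every $\iota$.

Set $j=(4W+3)x$, $u_3=x-j$ and $u_1=u_2=x+\iota j/(1-\iota)$. Under $\pi$, these slopes have mean $x$ and variance $\iota j^2/(1-\iota)$. Choose $\iota$ so small that the variance is at most $1$ and $u_1\le2x$. Let $f_{test,k}=f_{n,k}=u_kh$, with $h$ as in Lemma 3 for $L'=1$ and $\omega=2Wx$. All assumptions hold with finite $L,L_c$ and $\Delta$.

Client 1 has slope at most $2x$, and client 2 has slope at most $-2Wx$. The selected slopes thus have nonpositive sum over every full window, and sum at most $2Wx$ over every initial segment. Inequality (14) and induction give $w(t)\ge-2Wx\eta\ge-\omega$. Hence $f'(w(t))=x$ for all $t$. ∎

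## F Proof of Theorem 5

Every $q\in\mathcal Q$ is supported on $\mathcal K$. By Cauchy–Schwarz,

$$
\chi(q)^2=\sum_{k\in\mathcal K}\frac{q_k^2}{\pi_k}-1\ge\frac1{1-\pi_0}-1=\chi_0^2,
$$

with equality exactly when $q_k=\pi_k/(1-\pi_0)$ on $\mathcal K$. This distribution lies in $\mathcal Q$ if and only if there is a nonnegative matrix $(a_nq_{n,k})$, supported where $p_{n,k}>0$, with row sums at most $1$ and column sums $M\pi_k/(1-\pi_0)$ on $\mathcal K$. By the max-flow min-cut theorem, this is equivalent to the stated covering condition.

For the lower bound, let $x=\min\{F(\chi_0),\sqrt{2L\Delta}\}$. We may assume $x>0$, and we have $x\le\varphi+\chi_0s(x)$. Put $u_k=\min\{x,\varphi\}$ on $\mathcal K$. If $\pi_0=0$, all slopes equal $x$. Otherwise give the remaining classes the common slope that makes $\sum_k\pi_ku_k=x$. The variance of the slopes is then $(x-\varphi)_+^2/\chi_0^2\le s(x)^2$.

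Let $r=x/L$, and draw $v$ uniformly from the $2m$ signed coordinate vectors of length $r$ in $\mathbb R^m$. Let $h_v$ be radial about $v$, with radial derivative $\min\{1,\|w-v\|/r\}$. Set

$$
f_{test,k}=u_kh_v,\qquad f_{n,k}=0\ \ (p_{n,k}>0),\qquad w(0)=0 .
$$

All assumptions hold, and the initial gap is $x^2/(2L)\le\Delta$. The client losses do not depend on $v$, so $\hat w$ is independent of $v$. For $w\ne0$,

$$
\|\nabla f(w)\|^2=x^2\left(1-\frac{(2\langle w,v\rangle-\|w\|^2)_+}{r^2}\right)\ge x^2\left(1-\frac{\langle w,v\rangle^2}{r^2\|w\|^2}\right),
$$

while $\|\nabla f(0)\|^2=x^2$. Averaging over $v$ gives $\mathbb E\|\nabla f(\hat w)\|^2\ge x^2(1-1/m)$. Some $v$ attains this bound, and letting $m\to\infty$ completes the proof. ∎
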